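\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{A Greedy Proof of Oracle Efficiency for Fairness Elicitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of finding the most accurate randomized classifier
that respects pairwise fairness constraints elicited from stakeholders. The
main theorem of Jung, Kearns, Neel, Roth, Stapleton and Wu reduces this problem
to cost-sensitive classification, by computing an approximate equilibrium of a
zero-sum game with two no-regret algorithms. We give a short, self-contained
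proof of that theorem, with the same constants, that uses no game and no regret
bound. Each constraint carries a penalty, and each oracle call greedily
minimizes error plus total penalty. One telescoping sum then gives both
accuracy and fairness. The proof also shows that the number of oracle calls
need only grow logarithmically in the inverse of the excess error.
\end{abstract}

\section{Introduction}

Reductions from fair classification to ordinary classification are usually
analyzed through a game. A learner plays classifiers, an auditor plays Lagrange
multipliers from a bounded set, regret bounds show that their average play is
near an equilibrium, and a further argument shows that such play is nearly
optimal and nearly feasible. Jung et al.~\cite{jung} take this route for
constraints elicited from stakeholders, which say that one individual should be
at least as likely as another to receive a positive label. Two observations
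allow a more direct argument:
\begin{enumerate}
\item Give each constraint a positive penalty, and in each round multiply it by
one plus a small multiple of the signed violation. Error plus total updated
penalty is then \emph{exactly affine} in that round's choice, so one oracle
call minimizes it.
\item Choosing the optimal feasible solution would not increase any penalty,
and the greedy choice does at least as well as that choice.
\end{enumerate}

\subsection{Results}

\paragraph{The Theorem}
We reprove the main theorem of Jung et al.~\cite[Theorem~3.1]{jung}, which
asserts that their fairness-constrained learning problem has an
oracle-efficient algorithm. It appears below as Theorem~\ref{thm:main}, with
the same assumptions, number of oracle calls and three guarantees. Our
algorithm uses their oracle, with a different update between calls. Their
separate generalization bound holds uniformly over randomized classifiers and
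does not concern the algorithm. We neither use nor reprove it.

\paragraph{Our Proof}
Summing the second observation over the rounds gives
\[
\text{error of the output}+\text{final total penalty}
\;\le\;\text{optimal error}+\text{initial total penalty}.
\]
Since penalties are positive, the output is accurate. Since errors lie in
$[0,1]$, no penalty has grown large, and so no constraint is badly violated.
The only analytic fact behind this last step is $\log(1+x)\ge x-x^2$ for
$|x|\le 1/2$. As a by-product, achieving excess error and violations at most
$\eps$ takes $O(\eps^{-2}\log(n/\eps))$ calls on $n$ examples, where the bound
of~\cite{jung} is of order $\eps^{-4}\log n$ (Remark~\ref{rem:faster}).

\subsection{Related Work}

The proof in~\cite{jung}, which is the only earlier proof of this theorem that
we know of, follows the reductions approach of Agarwal et al.~\cite{agarwal}.
That approach remains in use; see for example~\cite{boubekraoui}. After setting
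up a minimax problem, the proof in~\cite{jung} applies a regret bound for
exponentiated gradient to the pairwise multipliers, and a regret bound for
projected gradient descent to the remaining multiplier. It then passes from
regret to equilibrium by a theorem of Freund and Schapire~\cite{fs}, and from
equilibrium to feasibility by computing the auditor's best response. We replace
these four steps with Lemma~\ref{lem:penalty}, which treats both kinds of
constraint alike and needs neither normalization nor projection. We keep their
computation of the learner's best response, which is reproved in
Lemma~\ref{lem:oracle}.

The closest work in technique is that of Young. His oblivious rounding
method~\cite{young95} solves packing and covering problems by greedily
minimizing a sum of products of affine factors. His algorithm for fractional
$k$-medians~\cite[Section~7]{young00} adds a linear cost to such a sum, and
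obtains multiplicative guarantees from a given target cost. Our potential has
the same shape. We apply it to signed constraints with additive tolerances, and
the optimal value enters only the analysis.

Minimizing a cost plus the change in a potential is also the idea of Neely's
drift-plus-penalty method~\cite{neely}. The quadratic potential used there
leaves a second-order term summed over all constraints, which here can be of
order $n^2$. Sinha and Vaze~\cite{sinha} use an exponential potential in
constrained online optimization and, as we do, read off cost and violation from
a single inequality. They derive that inequality from an adaptive regret bound.
Unnormalized multiplicative updates appear in the exponential method of
multipliers~\cite{tseng}. Bounding a product of factors $1+x$ through
$\log(1+x)\ge x-x^2$ is a standard step in the analysis of multiplicative
weights~\cite{ahk,cms}. We claim none of these devices as new. Our contribution
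is to combine them into a short proof of the theorem of~\cite{jung} at full
strength.

\section{Problem Formulation}

We work in the model of~\cite{jung}. There is a sample
$S=\{(x_i,y_i)\}_{i=1}^n$ with labels in $\{0,1\}$, and a fixed class $\cH$ of
$\{0,1\}$-valued classifiers, one of which is constant. A distribution
$D\in\Delta\cH$ has empirical error
$\err(D,S)=\frac1n\sum_i\Pr_{h\sim D}[h(x_i)\ne y_i]$. Stakeholders are shown a
nonempty set $A\subseteq[n]^2$ of ordered pairs. For $(i,j)\in A$, the number
$\hat w_{ij}\in[0,1]$ is the fraction of them who want $x_j$ treated at least
as well as $x_i$. Outside $A$ we have $\hat w_{ij}=0$. Given $\gamma,\eta\ge0$,
the \emph{Fair ERM} problem is
\begin{align*}
\OPT=\min_{D\in\Delta\cH,\ \alpha_{ij}\ge0}\quad&\err(D,S)\\
\text{subject to}\quad
&\E_{h\sim D}[h(x_i)-h(x_j)]\le\alpha_{ij}+\gamma
 \quad\text{for all }(i,j)\in[n]^2,\\
&\frac1{|A|}\sum_{i,j}\hat w_{ij}\alpha_{ij}\le\eta .
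\end{align*}
The constant classifier with $\alpha=0$ is feasible. Since $\cH$ labels $S$ in
finitely many ways, this is a finite linear program, and its minimum is
attained.

We may assume $\gamma,\eta\le1$: once either parameter reaches $1$, every $D$
is feasible with a suitable $\alpha$, so capping it at $1$ does not change
$\OPT$. We may also assume $n\ge2$, since for $n=1$ the problem is
unconstrained and is solved by one call to the oracle below. Logarithms are
natural.

\subsection{Constraint Violations}

Lowering any $\alpha_{ij}>1-\gamma$ to $1-\gamma$ preserves feasibility,
because $h(x_i)-h(x_j)\le1$. Hence the convex set
\[
Z=\Delta\cH\times[0,1-\gamma]^{n^2}
\]
contains an optimal solution $z^*$. For $z=(D,\alpha)\in Z$, write
$\err(z)=\err(D,S)$ and
\[
g_{ij}(z)=\frac12\Big(\E_{h\sim D}[h(x_i)-h(x_j)]-\alpha_{ij}-\gamma\Big),
\qquad
g_0(z)=\frac1{|A|}\sum_{i,j}\hat w_{ij}\alpha_{ij}-\eta .
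\]
The index $k$ will range over $\{0\}\cup[n]^2$. The functions
$\err:Z\to[0,1]$ and $g_k:Z\to[-1,1]$ are affine, and $g_k(z^*)\le0$ for
every~$k$.

\subsection{Cost-sensitive Classification}

A cost-sensitive classification (CSC) oracle takes real costs $c_i^0,c_i^1$ for
$i\in[n]$ and returns some $h\in\cH$ minimizing $\sum_i c_i^{h(x_i)}$. We count
oracle calls and arithmetic operations, with an evaluation of a returned
classifier counted as one operation.

\section{Empirical Risk Minimization}

This section proves the following theorem. The number of calls is rounded up to
an integer, which is left implicit in~\cite{jung}.

\begin{theorem}[Jung et al.~\cite{jung}]\label{thm:main}
Let $\nu,C_\lambda,C_\tau>0$ and
\[
T=\left\lceil\left(\frac{2C_\lambda\sqrt{\log n}+C_\tau}{\nu}\right)^{2}
\right\rceil .
\]
With at most $T$ CSC oracle calls and $O(n^2T)$ further operations, one can
compute $\hat D\in\Delta\cH$ and $\hat\alpha\in[0,1]^{n^2}$ such that
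\begin{align*}
\err(\hat D,S)&\le\OPT+2\nu,\\
\E_{h\sim\hat D}[h(x_i)-h(x_j)]
 &\le\hat\alpha_{ij}+\gamma+\frac{1+2\nu}{C_\lambda}
 \qquad\text{for all }(i,j)\in[n]^2,\\
\frac1{|A|}\sum_{i,j}\hat w_{ij}\hat\alpha_{ij}
 &\le\eta+\frac{1+2\nu}{C_\tau}.
\end{align*}
\end{theorem}

\subsection{Outline of the Solution}

For $\hat z=(\hat D,\hat\alpha)$, the two fairness guarantees say exactly that
$g_k(\hat z)\le\eps_k$ for every $k$, where
\[
\eps_{ij}=\frac{1+2\nu}{2C_\lambda},\qquad \eps_0=\frac{1+2\nu}{C_\tau}.
\]
Algorithm~\ref{alg:greedy} keeps a penalty $q_k$ for each constraint. The
initial penalties add up to the permitted excess error $2\nu$. We first show
that each round takes one oracle call. We then bound the penalties, and finally
check that $T$ rounds are enough.

\begin{algorithm}[ht]
\caption{Greedy Minimization of Error Plus Penalty}\label{alg:greedy}
\begin{algorithmic}
\State \textbf{Input:} a Fair ERM instance, parameters $\nu,C_\lambda,C_\tau$,
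 number of rounds $T$
\State Set $q_0^0=\nu$, and $q_{ij}^0=\nu/n^2$ for all $(i,j)\in[n]^2$
\State Set $\mu_k=\frac12\min(\eps_k,1)$ for all $k$
\For{$t=1,\dots,T$}
  \State Choose $z^t\in Z$ minimizing
   $F_t(z)=\frac1T\err(z)+\sum_k q_k^{t-1}\big(1+\mu_kg_k(z)\big)$
  \State Set $q_k^t=q_k^{t-1}\big(1+\mu_kg_k(z^t)\big)$ for all $k$
\EndFor
\State \textbf{Output:} $\hat z=\frac1T\sum_{t=1}^Tz^t$
\end{algorithmic}
\end{algorithm}

\subsection{The Greedy Step}

The next lemma is the best-response computation
of~\cite[Section~3.2]{jung}.

\begin{lemma}\label{lem:oracle}
A minimizer of $F_t$ over $Z$ can be found with one CSC oracle call and
$O(n^2)$ operations.
\end{lemma}

\begin{proof}
Put $\lambda_{ij}=T\mu_{ij}q_{ij}^{t-1}/2$ and $\tau=T\mu_0q_0^{t-1}$, and
define the costs
\[
c_i^0=\frac{y_i}{n},\qquad
c_i^1=\frac{1-y_i}{n}+\sum_j(\lambda_{ij}-\lambda_{ji}).
\]
Up to an additive constant, $T\cdot F_t(D,\alpha)$ equals
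\[
\E_{h\sim D}\Big[\sum_i c_i^{h(x_i)}\Big]
+\sum_{i,j}\Big(\frac{\tau\hat w_{ij}}{|A|}-\lambda_{ij}\Big)\alpha_{ij}.
\]
The point mass on the oracle's answer minimizes the first term. To minimize the
second, take $\alpha_{ij}=1-\gamma$ if its coefficient is negative, and
$\alpha_{ij}=0$ otherwise.
\end{proof}

\subsection{The Penalty Updates}

\begin{lemma}\label{lem:penalty}
Suppose that Algorithm~\ref{alg:greedy} is run for any number of rounds $T$
such that
\begin{equation}\label{eq:rounds}
\frac{T\eps_k^2}{4}\ \ge\ \log\frac{1+2\nu}{q_k^0}\qquad\text{for every }k.
\end{equation}
Then $\err(\hat z)\le\OPT+2\nu$, and $g_k(\hat z)\le\eps_k$ for every $k$.
\end{lemma}

\begin{proof}
The penalties stay positive because $|\mu_kg_k|\le1/2$. By the choice of $z^t$,
and since $g_k(z^*)\le0$,
\[
\frac{\err(z^t)}{T}+\sum_kq_k^t\ =\ F_t(z^t)\ \le\ F_t(z^*)
\ \le\ \frac{\OPT}{T}+\sum_kq_k^{t-1}.
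\]
Sum over $t$. As $\err$ is affine and $\sum_kq_k^0=2\nu$, we obtain
\begin{equation}\label{eq:key}
\err(\hat z)+\sum_kq_k^T\ \le\ \OPT+2\nu .
\end{equation}
This gives the error bound, and also $q_k^T\le1+2\nu$ for every $k$.

Now fix $k$. If $\eps_k\ge1$, then $g_k(\hat z)\le1\le\eps_k$. Otherwise
$\mu_k=\eps_k/2$. For $|x|\le1/2$ we have $\log(1+x)\ge x-x^2$, since the
difference has derivative $x(1+2x)/(1+x)$ and is therefore smallest at $x=0$.
As $g_k$ is affine and $g_k^2\le1$,
\[
\frac{T\eps_k^2}{4}\ \ge\ \log\frac{q_k^T}{q_k^0}
\ =\ \sum_{t=1}^T\log\Big(1+\frac{\eps_k}{2}\,g_k(z^t)\Big)
\ \ge\ \frac{T\eps_k}{2}\,g_k(\hat z)-\frac{T\eps_k^2}{4}.
\]
Rearranging gives $g_k(\hat z)\le\eps_k$.
\end{proof}

It remains to substitute the parameters.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\nu\ge1/2$, output the constant classifier with $\hat\alpha=0$. It is
feasible, and its error is at most $1\le\OPT+2\nu$.

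Otherwise run Algorithm~\ref{alg:greedy}, which has the stated cost by
Lemma~\ref{lem:oracle}. Let $u=(1+2\nu)/\nu$. Then $u\ge4$, so $u^2/4\ge u$ and
$n^{u-2}\ge2^{u-2}\ge u$. From $T\ge C_\tau^2/\nu^2$ and
$T\ge4C_\lambda^2\log(n)/\nu^2$ we get, respectively,
\[
\frac{T\eps_0^2}{4}\ge\frac{u^2}{4}\ge\log u,
\qquad
\frac{T\eps_{ij}^2}{4}\ge\frac{u^2}{4}\log n\ge u\log n\ge\log(un^2).
\]
These are the conditions~\eqref{eq:rounds}, so Lemma~\ref{lem:penalty} gives
all three guarantees.
\end{proof}

\begin{remark}\label{rem:faster}
Condition~\eqref{eq:rounds}, and with it all three guarantees, already holds
for
\[
T=\left\lceil
\frac{\max\{16\,C_\lambda^2\log(un^2),\ 4\,C_\tau^2\log u\}}{(1+2\nu)^2}
\right\rceil,\qquad u=2+\frac1\nu .
\]
The dependence on $1/\nu$ is thus logarithmic rather than quadratic. For
$0<\eps\le1$, taking $\nu=\eps/2$ and $C_\lambda=C_\tau=(1+\eps)/\eps$ gives
excess error and constraint violations at most $\eps$ after
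$O(\eps^{-2}\log(n/\eps))$ oracle calls.
\end{remark}

\end{document}
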